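# Concealing Influence Structures in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether agents can misrepresent their influence on one another while barely changing their behavior. Influence is quantified by the total impact measurement (TIM), the long-run average of the range over which one agent's action moves another agent's state-action function. The agents may use a shared memory with $n$ states that affects neither rewards nor environment transitions, but every action probability must stay within a factor $1\pm\delta$ of a reference policy. For almost every reward function and every sufficiently small $\delta$, the TIM matrices attainable with finite memory are exactly the matrices with positive entries. Each can be attained without changing any agent's average reward. Our main result determines the memory needed for concealment. In every ergodic environment with nonzero TIM, the infimum of the sum of all entries lies between $ce^{-Cn\delta^D}$ and $Ce^{-cn\delta^D}$. The exponent $D$ is an explicit integer that counts directions of the return vector, weighted by the number of agents who must act together to move them. Generically, it equals the number of agents. We extend this law to parts of the matrix and show that the largest attainable value of an entry grows only linearly in $n$.

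## 1 Introduction

Measurements of influence are used in multi-agent reinforcement learning (MARL) to decide which agents should coordinate and to explain the behavior of a system. For the average reward setting, Anonymous (n.d.) introduced the *total impact measurement* (TIM) and the *state impact measurement* (SIM). Both can be estimated from a trajectory, and on a fixed state space both are continuous in the policy. This suggests that agents who behave almost identically display almost identical influence structures.

Agents, however, can remember. When their policies depend on a record of past play, that record is part of the state on which TIM is defined. We ask which influence structures agents can display in this way without appreciably changing their behavior, and how large the record must be.

A simple mechanism indicates that much is possible. Whenever an action benefits an agent, the group records the gain and slowly takes it back through a slight bias in later actions. The action then has no net effect on the state-action function. With finite memory, the record occasionally overflows, and the problem is to determine how much influence must remain visible.

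Our contributions are as follows. We prove that reducing TIM to $\varepsilon$ with relative policy changes of size $\delta$ takes

$$\Theta\big(\delta^{-D}\log(1/\varepsilon)\big)$$

memory states, where $D$ is an explicit invariant of the environment and the reference policy. The lower bound covers all randomized memory updates, however slowly they mix. Although the agents must keep an account for every return they protect, the logarithm appears only to the first power. We then determine the set of attainable TIM matrices for generic rewards. Finally, we give a stability bound that holds uniformly over memory mechanisms and has the optimal dependence on their size.

## 2 Related Work

The closest work is that of Anonymous (n.d.), whose Theorem 5.11 gives continuity of TIM and SIM for a fixed state space. It provides no modulus of continuity and does not address memory. Wang et al. (2020) use a related value-based measurement for exploration. Chakraborty et al. (2026) bound the influence between state coordinates in terms of the sensitivities of the environment and the policy. In supervised learning, Anders et al. (2020) show that explanations can be altered while predictions on the data are preserved. Our question is of the same kind, with memory as the resource.

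Offsetting an action through later play is a classical idea. It underlies equalizer and zero-determinant strategies (Boerlijst et al., 1997; Press & Dyson, 2012) and belief-free equilibria (Ely et al., 2005). Dimou & McAvoy (2025) characterize the payoff constraints that a player with arbitrary memory can enforce in a repeated game. Ueda (2026) controls a scalar quantity in stochastic games with deterministic transitions, using either its cumulative value or one randomized bit. In MARL, Lerer & Peysakhovich (2017) and Zhou et al. (2024) keep running balances of value differences to encourage cooperation. These works do not confine the policy to a small neighborhood of a given one. Under that restriction, we show that exact cancellation with finite memory is impossible, and we determine the cost of approximate cancellation for a vector of returns.

Our construction borrows several tools. Promised continuation values as states go back to Abreu et al. (1990), and Kalai & Stanford (1988) discretize such values to obtain automata. We steer them with the quadratic potential of Blackwell (1956); see Lehrer & Solan (2009) for approachability with bounded memory. The geometrically refined grid is related to the logarithmic quantizers of Elia & Mitter (2001).

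The closest quantitative precedent we know is the theorem of Hellman & Cover (1970), in which the error of a binary hypothesis test decays exponentially in the number of memory states. Our stability bound rests on a stationary analogue of the weight lemma of Braverman et al. (2014). We are not aware of an earlier counterpart of the multidimensional lower bound or of the exponent $D$.

## 3 Background

We first recall the model and the impact measurements, and then the facts about the Poisson equation that our proofs use.

### 3.1 Multi-Agent MDP and Impact Measurements

A multi-agent Markov decision process (MDP) consists of agents $\mathcal N=\{1,\dots,N\}$, a finite state space $\mathcal S$, finite action sets $\mathcal A^i$ with $|\mathcal A^i|\ge2$, transition probabilities $P(s'|s,a)$, and rewards $R^j(s,a)$. Here $a\in\mathcal A=\prod_i\mathcal A^i$. For $K\subseteq\mathcal N$, we write $a^K$ and $a^{-K}$ for the actions inside and outside $K$. We fix a reference policy $\pi(s,a)=\prod_i\pi^i(s,a^i)$ and assume the following throughout.

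**Assumption 3.1.** All probabilities $\pi^i(s,a^i)$ are positive, and the induced state transition matrix $P_\pi$ is ergodic, that is, irreducible and aperiodic.

Let $d_\pi$ be the stationary distribution and $J^j(\pi)$ the average reward of agent $j$. Its state-action function is

$$Q^j_\pi(s,a)=\sum_{t\ge0}\mathbb E\big[R^j(s_t,a_t)-J^j(\pi)\mid s_0=s,\ a_0=a\big].$$

**Definition 3.2** (Anonymous, n.d.)**.** The impact sample, SIM and TIM of agent $i$ on agent $j$ are

$$U^{i\to j}_\pi(s,a)=\max_{b^i}Q^j_\pi(s,b^i,a^{-i})-\min_{b^i}Q^j_\pi(s,b^i,a^{-i}),$$

$$SI^{i\to j}(s,\pi)=\sum_a\pi(s,a)U^{i\to j}_\pi(s,a),\qquad TI^{i\to j}(\pi)=\sum_sd_\pi(s)SI^{i\to j}(s,\pi).$$

We write $TI(\pi)$ for the matrix whose $(i,j)$ entry is $TI^{i\to j}(\pi)$.

### 3.2 The Poisson Equation

Let $\mathsf P$ be a finite ergodic transition matrix with stationary distribution $d$. For every function $f$, the equation $u-\mathsf Pu=f-\sum_xd(x)f(x)$ has a solution, which is unique up to an additive constant (Puterman, 1994, Chapter 8).

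Put $h^j_\pi(s)=\sum_a\pi(s,a)Q^j_\pi(s,a)$. The triple $(J^j(\pi),h^j_\pi,Q^j_\pi)$ solves

$$Q(s,a)=R^j(s,a)-J+\sum_{s'}P(s'|s,a)h(s'),\qquad h(s)=\sum_a\pi(s,a)Q(s,a).\tag{1}$$

Conversely, every solution $(J,h,Q)$ of Equation 1 has $J=J^j(\pi)$, and $Q-Q^j_\pi$ is constant. We denote the advantage by $G^j(s,a)=Q^j_\pi(s,a)-h^j_\pi(s)$.

## 4 Memory and Interaction

This section specifies what the agents may do and introduces the quantity that governs the cost of concealment.

### 4.1 Memory Extensions

**Definition 4.1** (Memory extension)**.** Let $n\ge1$ and $0<\delta\le1/2$. An $(n,\delta)$-extension of $\pi$ consists of a set $\mathcal M$ with at most $n$ elements, a stochastic memory update $W(m'|s,m,a,s')$, and a product policy $\sigma$ on $\mathcal X=\mathcal S\times\mathcal M$ such that

$$|\sigma^i(x,a^i)-\pi^i(s,a^i)|\le\delta\,\pi^i(s,a^i)\quad\text{for all }i,\ a^i\text{ and }x=(s,m).$$

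The extended MDP has rewards $R^j(s,a)$ and transitions $P(s'|s,a)W(m'|s,m,a,s')$. We require its chain under $\sigma$ to be ergodic.

We refer to an extension by its policy $\sigma$. It is again a multi-agent MDP with a policy satisfying Assumption 3.1, so $Q^j_\sigma$ and $TI(\sigma)$ are defined. In particular, the estimator of Anonymous (n.d., Theorem 5.6), run on $\mathcal X$ with a consistent critic, converges to $TI(\sigma)$.

An extension hardly changes what an agent can achieve by a lasting change of behavior. Suppose that agent $i$ switches to a fixed positive memoryless policy $\tau^i$. Then $(\tau^i,\sigma^{-i})$ is an $(n,\delta)$-extension of $(\tau^i,\pi^{-i})$. By Lemma A.1, their average rewards differ by $O(\delta)$, with a constant independent of the memory.

### 4.2 The Interaction Dimension

For a nonempty set $T\subseteq\mathcal N$, write $G=(G^j)_{j\in T}$, and likewise $Q_\pi$, $h_\pi$, $J$ and $R$.

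**Definition 4.2** (Interaction dimension)**.** Let $E_k\subseteq\mathbb R^T$ be the span of the vectors

$$\mathbb E_{b\sim\pi(s,\cdot)}\big[G(s,b)\mid b^K=a^K\big],\qquad s\in\mathcal S,\ a\in\mathcal A,\ |K|\le k.$$

Then $\{0\}=E_0\subseteq\dots\subseteq E_N=:E$. The rank and the interaction dimension of $T$ are

$$r(T)=\dim E,\qquad D(T)=\sum_{k=1}^Nk\,(\dim E_k-\dim E_{k-1}).$$

A direction that first appears in $E_k$ responds only to the joint action of $k$ agents. Policy changes of size $\delta$ therefore move the average rewards in that direction by order $\delta^k$.

We also consider concealing a nonempty set $H\subseteq\mathcal N\times\mathcal N$ of entries. Its *recipients* form the set $T=\{j:(i,j)\in H\text{ for some }i\}$. A set $K\subseteq\mathcal N$ *covers* $H$ if every $j\in T$ has some $i\in K$ with $(i,j)\in H$. Define the mixed differences

$$\Delta_Kf(s;a,b)=\sum_{K'\subseteq K}(-1)^{|K'|}f(s,b^{K'},a^{-K'}).$$

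For nonempty $K$, we have $\Delta_KQ_\pi=\Delta_KG$, so these vectors lie in $E$.

**Definition 4.3.** The set $H$ is *nondegenerate* if $E\ne\{0\}$ and the vectors $\Delta_KQ_\pi(s;a,b)$, over all $s,a,b$ and all $K$ covering $H$, span $E$.

This condition is automatic for the whole matrix and for single entries, unless there is nothing to conceal.

**Proposition 4.4.**

(a) Suppose that some entry of $TI(\pi)$ in $H$ is positive. If $H=\mathcal N\times T$ or $|T|=1$, then $H$ is nondegenerate.

(b) Fix $P$ and $\pi$. For Lebesgue-almost all rewards, every entry of $TI(\pi)$ is positive, $r(T)=D(T)=|T|$ for every $T$, and every nonempty rectangle $I\times T$ is nondegenerate.

(c) If $|\mathcal S|\prod_i(|\mathcal A^i|-1)\ge N$, then for almost all rewards every nonempty $H$ is nondegenerate.

## 5 Impact Measurements under Memory Extensions

We now state our results; the proofs are collected in Appendix A. The symbols $c$, $C$ and $\delta_0$ denote positive constants that depend only on the original MDP and $\pi$. In particular, they never depend on $n$, $\delta$ or the extension.

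### 5.1 The Cost of Concealment

Define

$$\Phi_H(n,\delta)=\inf\Big\{\sum_{(i,j)\in H}TI^{i\to j}(\sigma):\ \sigma\text{ is an }(n,\delta)\text{-extension of }\pi\Big\}.$$

The following is our main result.

**Theorem 5.1.** Let $H$ be nondegenerate with recipients $T$, and let $D=D(T)$. For all $n\ge1$ and $0<\delta\le\delta_0$,

$$c\exp(-Cn\delta^D)\le\Phi_H(n,\delta)\le C\exp(-cn\delta^D).$$

In particular, this holds for $H=\mathcal N\times\mathcal N$ whenever $TI(\pi)\ne0$.

Thus, for all sufficiently small $\varepsilon$ and $\delta$, concealment to level $\varepsilon$ takes $\Theta(\delta^{-D}\log(1/\varepsilon))$ memory states.

For the lower bound, we attach to each extended state a vector $u(x)$ of excess future rewards and a scalar $v(x)$ of excess future impact. Each vector $p$ selects a state maximizing $p\cdot u-v$. A maximum principle shows that, if little impact is visible, distant vectors select different states. This yields order $\delta^{-D}$ distinct states at each of order $\log(1/\varepsilon)$ scales.

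### 5.2 Attainable Influence Structures

The upper bound is a special case of a stronger fact: the agents can prescribe how their state-action functions depend on the actions.

**Theorem 5.2.** Let $r=r(T)\ge1$, $D=D(T)$, $B\ge1$ and $\varepsilon,\delta\in(0,1/2]$. Let $F:\mathcal S\times\mathcal A\to E$ satisfy $|F^j|\le B$ for all $j\in T$. There are an $(n,\delta)$-extension $\sigma$ with

$$n\le CB^r\delta^{-D}\log(1/\varepsilon)$$

and a set $\mathcal X_0\subseteq\mathcal X$ of stationary probability at least $1-\varepsilon$ such that, for all $j\in T$:

(a) $J^j(\sigma)=J^j(\pi)$;

(b) for $x\in\mathcal X_0$, the difference $Q^j_\sigma(x,a)-F^j(s,a)$ does not depend on $a$;

(c) for $x\notin\mathcal X_0$, the difference $Q^j_\sigma(x,a)-Q^j_\pi(s,a)$ does not depend on $a$.

For fixed $B$, $\varepsilon$ and $\delta$, the sets $\mathcal M$, $\mathcal X_0$ and the policy do not depend on $F$, and the memory update is continuous in $F$.

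The theorem affects SIM and every other measurement built from differences of $Q^j$ between actions. For TIM, a fixed point argument removes the approximation error.

**Theorem 5.3.** Suppose that $r(\mathcal N)=N$ and that all entries of $TI(\pi)$ are positive, as is the case for almost all rewards. For every $0<\delta\le\delta_0$,

$$\{TI(\sigma):\ \sigma\text{ is an }(n,\delta)\text{-extension of }\pi\text{ for some }n\}=(0,\infty)^{N\times N}.$$

Every matrix with entries in $[\tau,B]$, where $\tau>0$ and $B\ge1$, is attained with $n\le CB^N\delta^{-D(\mathcal N)}\log(2B/\tau)$ and with all average rewards unchanged.

Without a bound on memory, every ranking of the agents by influence is therefore compatible with behavior arbitrarily close to $\pi$.

### 5.3 Stability in Policy Changes

A bound on memory restores continuity, and no assumption on how fast the memory mixes is needed.

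**Theorem 5.4.** Let $i,j\in\mathcal N$ with $G^j\ne0$, and put $\kappa=D(\{j\})$. Every $(n,\delta)$-extension satisfies

$$|TI^{i\to j}(\sigma)-TI^{i\to j}(\pi)|\le C(\delta+n\delta^\kappa).$$

Conversely, if $n\delta^\kappa\ge C$, then some $(n,\delta)$-extension has $TI^{i\to j}(\sigma)\ge cn\delta^\kappa$.

The converse applies even if the actions of agent $i$ enter neither the rewards nor the transitions of the original environment.

## 6 Examples

We evaluate the exponent for randomly generated rewards and for rewards with high-order interactions.

### 6.1 Random Environment

The random environment of Anonymous (n.d.) has five agents, five states and binary actions. When no influence structure is imposed, its rewards are independent and uniformly distributed. Take a reference policy chosen independently of the rewards. By Proposition 4.4, almost surely every nonempty $H$ is nondegenerate and has exponent $|T|$. Theorem 5.1 gives the following costs.

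| Entries reduced to $\varepsilon$ | Memory states |
|---|---|
| One agent's impact on another | $\Theta(\delta^{-1}\log(1/\varepsilon))$ |
| Everyone's impact on one agent | $\Theta(\delta^{-1}\log(1/\varepsilon))$ |
| One agent's impact on everyone | $\Theta(\delta^{-5}\log(1/\varepsilon))$ |
| All impacts between distinct agents | $\Theta(\delta^{-5}\log(1/\varepsilon))$ |
| The whole matrix | $\Theta(\delta^{-5}\log(1/\varepsilon))$ |

Up to constants, making one agent appear powerless is as expensive as making all agents appear powerless. Making one agent appear unaffected is much cheaper.

### 6.2 Parity Game

Take one state, $N\ge2$ agents, actions $a^i\in\{-1,1\}$ and the uniform policy. Compare the rewards

$$R^j(a)=\sum_{i\ne j}a^i\qquad\text{and}\qquad R^j(a)=\prod_{i\ne j}a^i.$$

Both games have the same TIM matrix, with zeros on the diagonal and twos elsewhere. In the first, $E_1=\mathbb R^N$, so $D(\mathcal N)=N$. In the second, $E_{N-2}=\{0\}$ and $E_{N-1}=\mathbb R^N$, so $D(\mathcal N)=N(N-1)$. The cost of concealing a TIM matrix is therefore not determined by the matrix itself.

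## 7 Final Remarks

We determined which influence structures agents can display through small, memory-dependent changes of their policies, and how much memory concealment takes. TIM is stable when $n\delta$ is small. For generic rewards, it can be set to any fixed positive matrix once $n\delta^N$ is large. Conclusions about an environment drawn from TIM should thus be accompanied by a bound on the agents' memory.

Several questions remain. The constants in the two exponents of Theorem 5.1 do not match, and for degenerate sets $H$ we do not determine the exponent. Our construction also uses shared randomness and rare memory transitions. The lower bound applies to deterministic or rapidly mixing memories as well, but we do not know whether it is tight for them.

## Reproducibility Statement

All results are theoretical, and the examples involve no simulation. Beyond elementary linear algebra and finite Markov chain theory, the proofs in Appendix A use only Brouwer's fixed point theorem.

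## References

Dilip Abreu, David Pearce, and Ennio Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 58(5), 1990.

Christopher Anders, Plamen Pasliev, Ann-Kathrin Dombrowski, Klaus-Robert Müller, and Pan Kessel. Fairwashing explanations with off-manifold detergent. In *International Conference on Machine Learning*, 2020.

Anonymous. Detecting influence structures in multi-agent reinforcement learning. Manuscript, n.d.

David Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1), 1956.

Maarten Boerlijst, Martin Nowak, and Karl Sigmund. Equal pay for all prisoners. *American Mathematical Monthly*, 104(4), 1997.

Mark Braverman, Anup Rao, Ran Raz, and Amir Yehudayoff. Pseudorandom generators for regular branching programs. *SIAM Journal on Computing*, 43(3), 2014.

Sourav Chakraborty, Amit Kiran Rege, Claire Monteleoni, and Lijun Chen. A unified framework for locality in scalable MARL. arXiv:2602.16966, 2026.

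Nikos Dimou and Alex McAvoy. Expectation-enforcing strategies for repeated games. arXiv:2511.19828, 2025.

Nicola Elia and Sanjoy Mitter. Stabilization of linear systems with limited information. *IEEE Transactions on Automatic Control*, 46(9), 2001.

Jeffrey Ely, Johannes Hörner, and Wojciech Olszewski. Belief-free equilibria in repeated games. *Econometrica*, 73(2), 2005.

Martin Hellman and Thomas Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41(3), 1970.

Ehud Kalai and William Stanford. Finite rationality and interpersonal complexity in repeated games. *Econometrica*, 56(2), 1988.

Ehud Lehrer and Eilon Solan. Approachability with bounded memory. *Games and Economic Behavior*, 66(2), 2009.

Adam Lerer and Alexander Peysakhovich. Maintaining cooperation in complex social dilemmas using deep reinforcement learning. arXiv:1707.01068, 2017.

William Press and Freeman Dyson. Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent. *Proceedings of the National Academy of Sciences*, 109(26), 2012.

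Martin Puterman. *Markov Decision Processes*. Wiley, 1994.

Masahiko Ueda. Feedback autocratic strategies in stochastic games. arXiv:2610.36683, 2026.

Tonghan Wang, Jianhao Wang, Yi Wu, and Chongjie Zhang. Influence-based multi-agent exploration. In *International Conference on Learning Representations*, 2020.

John L. Zhou, Weizhe Hong, and Jonathan C. Kao. Reciprocal reward influence encourages cooperation from self-interested agents. arXiv:2406.01641, 2024.

## A Proofs

### A.1 Proof of Proposition 4.4 (Nondegeneracy)

*Proof.* For (a), a positive entry $(i,j)\in H$ gives a nonzero vector $\Delta_{\{i\}}Q_\pi(s;a,b)\in E$. If $|T|=1$, then $\{i\}$ covers $H$ and this vector spans $E$. If $H=\mathcal N\times T$, every singleton covers $H$. Each $G(s,a)$ is an average of differences $Q_\pi(s,a)-Q_\pi(s,b)$, and each of these is a sum of single-agent differences. Hence the single-agent differences span $E$.

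For (b) and (c), let $\mathcal G$ be the space of real functions on $\mathcal S\times\mathcal A$ with $\pi$-mean zero in every state. The linear map $R^j\mapsto G^j$ is the identity on $\mathcal G$, so its image is $\mathcal G$. Let $\Gamma$ be a linear map on $\mathcal G$ of rank at least $N$. Some $N\times N$ minor of the matrix with columns $\Gamma G^1,\dots,\Gamma G^N$ is then a nonzero polynomial in the rewards. For almost all rewards, the rows of this matrix span $\mathbb R^N$, and their restrictions to any $T$ span $\mathbb R^T$. We apply this to three kinds of maps.

- The map listing all one-agent conditional means has rank $|\mathcal S|\sum_i(|\mathcal A^i|-1)\ge N$. Thus $E_1=\mathbb R^T$ and $r(T)=D(T)=|T|$.
- The map $\Delta_{\{i\}}$ has rank $|\mathcal S|(|\mathcal A^i|-1)\prod_{k\ne i}|\mathcal A^k|\ge2^{N-1}\ge N$. Thus all entries of $TI(\pi)$ are positive. Since $\{i\}$ covers $I\times T$ for $i\in I$, rectangles are nondegenerate.
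- The map $\Delta_{\mathcal N}$ has rank $|\mathcal S|\prod_i(|\mathcal A^i|-1)$, and $\mathcal N$ covers every $H$. This gives (c). □

### A.2 Coordinates and a Decomposition of the State-Action Function

Fix $t_0\ge1$ such that all entries of $P_\pi^{t_0}$ are positive, and let $p_0$ be the smallest of them. In every extension, $\sigma(x,a)\ge2^{-N}\pi(s,a)$. Consequently, from every initial state $x$ and for every $s^*\in\mathcal S$,

$$\Pr\nolimits_x(s_{t_0}=s^*)\ge2^{-Nt_0}p_0.\tag{2}$$

Fix $T$. For $s\in\mathcal S$, $a\in\mathcal A$ and nonempty $K$, define

$$f^i_{s,a}(b^i)=\mathbb I[b^i=a^i]-\pi^i(s,a^i),\qquad g(s,K,a)=\sum_b\pi(s,b)G(s,b)\prod_{i\in K}f^i_{s,a}(b^i).$$

The products $\prod_{i\in K'}f^i_{s,a}$, over all $a$ and $K'\subseteq K$, span the functions of $b^K$. Since $G$ has mean zero in every state, the vectors $g(s,K,a)$ with $1\le|K|\le k$ span $E_k$. Extending bases of $E_1,E_2,\dots$ in turn, we obtain a basis

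$$e_l=g(s_l,K_l,a_l),\qquad\kappa_l=|K_l|,\qquad l=1,\dots,r,$$

of $E$ such that $E_k=\operatorname{span}\{e_l:\kappa_l\le k\}$. In particular, $D=\sum_l\kappa_l$.

We identify $E$ with $\mathbb R^r$ through this basis. Subscripts $l$, inner products, and the norms $|\cdot|_1$, $|\cdot|_2$, $|\cdot|_\infty$ on $E$ refer to these coordinates. Passing to the original coordinates changes norms by constant factors. Put

$$\|p\|_\delta=\max_l\delta^{\kappa_l}|p_l|,$$

and note that $\|p\|_\delta\le\delta|p|_\infty$.

Given an extension with transition matrix $P_\sigma$, define

$$z(x)=\sum_a\sigma(x,a)G(s,a),\qquad\bar z=\sum_xd_\sigma(x)z(x).$$

Let $u:\mathcal X\to E$ solve $u-P_\sigma u=z-\bar z$. With $x'$ denoting the next extended state, put

$$\xi(x,a)=\mathbb E[u(x')\mid x,a]-u(x).$$

**Lemma A.1.** Every extension satisfies $|z_l(x)|\le C\delta^{\kappa_l}$ and $J(\sigma)=J(\pi)+\bar z$. Moreover, $Q_\sigma(x,a)-Q_\pi(s,a)-\xi(x,a)$ does not depend on $a$.

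*Proof.* Write $\sigma^i(x,\cdot)=\pi^i(s,\cdot)(1+\delta\phi^i)$ with $|\phi^i|\le1$. Expanding the product gives

$$z(x)=\sum_{K\subseteq\mathcal N}\delta^{|K|}\sum_a\pi(s,a)G(s,a)\prod_{i\in K}\phi^i(a^i).$$

The inner sum is a bounded vector in $E_{|K|}$, so its $l$-th coordinate vanishes when $|K|<\kappa_l$. This proves the first claim. The others follow because the triple

$$J(\pi)+\bar z,\qquad h_\pi(s)+u(x),\qquad Q_\pi(s,a)+\xi(x,a)+u(x)-\bar z$$

solves Equation 1 in the extended MDP. For the second identity in Equation 1, use $\sum_a\sigma(x,a)\xi(x,a)=\bar z-z(x)$. □

### A.3 Proof of Theorem 5.1 (Cost of Concealment)

Fix an $(n,\delta)$-extension and write

$$\psi(x)=\sum_{(i,j)\in H}SI^{i\to j}(x,\sigma),\qquad\rho=\sum_xd_\sigma(x)\psi(x).$$

Thus $\rho$ is the quantity to be bounded from below.

**Lemma A.2.** Let $H$ be nondegenerate. There are a constant $C_1\ge1$, independent of the extension, and a map $p\mapsto x_p$ from $\mathbb R^r$ to $\mathcal X$ such that $x_p=x_q$ implies

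$$\min\{1,|p-q|_\infty\}\le C_1\big(\rho+\|p\|_\delta+\|q\|_\delta\big).$$

*Proof.* Let $v$ solve $v-P_\sigma v=\psi-\rho$. Put $\varphi_p=p\cdot u-v$, and let $x_p$ be a maximizer of $\varphi_p$. By Lemma A.1,

$$P_\sigma\varphi_p-\varphi_p=p\cdot(\bar z-z)+\psi-\rho\ge\psi-\beta(p),\qquad\text{where }\beta(p)=\rho+C\|p\|_\delta.$$

Start the extended chain $(X_t)$ at $x_p$, and set $Y^p_t=\varphi_p(x_p)-\varphi_p(X_t)\ge0$. Summing the last inequality along the chain gives

$$\mathbb E\,Y^p_t+\sum_{t'<t}\mathbb E\,\psi(X_{t'})\le t\,\beta(p).\tag{3}$$

All terms on the left are nonnegative.

Suppose that $x_p=x_q$, and put $\lambda=p-q$ and $\beta=\beta(p)+\beta(q)$. Then

$$\lambda\cdot\big(u(X_t)-u(x_p)\big)=Y^q_t-Y^p_t,$$

and by Equation 3 its expected absolute value is at most $t\beta$. Use this at times $t_0$ and $t_0+1$, and apply Jensen's inequality conditionally on the state and action at time $t_0$. Together with Equation 3 at time $t_0+1$, this yields

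$$\mathbb E\sum_a\sigma(X_{t_0},a)\,|\lambda\cdot\xi(X_{t_0},a)|\le(2t_0+1)\beta,\qquad\mathbb E\,\psi(X_{t_0})\le(t_0+1)\beta.\tag{4}$$

By nondegeneracy, the maximum of $|\lambda\cdot\Delta_KQ_\pi(s;a,b)|$ over $s,a,b$ and covering sets $K$ is a norm in $\lambda$. Hence there are $s^*,a,b$ and a covering set $K$ with

$$|\lambda\cdot\Delta_KQ_\pi(s^*;a,b)|\ge c|\lambda|_\infty.$$

Let $x$ be any extended state with environment component $s^*$. By Lemma A.1,

$$\Delta_KQ_\pi(s^*;a,b)=\Delta_KQ_\sigma(x;a,b)-\Delta_K\xi(x;a,b).$$

In particular, all three vectors lie in $E$. For $j\in T$, choose $i\in K$ with $(i,j)\in H$. Pairing the terms that differ only in the action of $i$ bounds $|\Delta_KQ^j_\sigma(x;a,b)|$ by a sum of $2^{|K|-1}$ impact samples $U^{i\to j}_\sigma(x,\cdot)$. All joint action probabilities are bounded below by a constant, so this sum is at most $C\psi(x)$. The same lower bound on action probabilities controls the term involving $\xi$. We obtain

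$$c|\lambda|_\infty\le C|\lambda|_\infty\psi(x)+C\sum_{a'}\sigma(x,a')\,|\lambda\cdot\xi(x,a')|.$$

Apply this to $x=X_{t_0}$ on the event $\{s_{t_0}=s^*\}$ and take expectations. Equations 2 and 4 give $|\lambda|_\infty\le C(1+|\lambda|_\infty)\beta$. Since $\min\{1,y\}\le2y/(1+y)$ for $y\ge0$, the lemma follows. □

*Proof of the lower bound.* Put $\gamma=1/(4C_1)$ and assume $\delta\le\gamma/4$. Define

$$\Lambda=\{p\in\mathbb Z^r:\ \gamma/2<\|p\|_\delta\le\gamma\}.$$

This set contains every integer vector with $\gamma\delta^{-\kappa_1}/2<p_1\le\gamma\delta^{-\kappa_1}$ and $|p_l|\le\gamma\delta^{-\kappa_l}$ for $l\ge2$. Each of these intervals has length at least two, so $|\Lambda|\ge c\delta^{-D}$.

The sets $4^{-k}\Lambda$, $k\ge0$, are disjoint. Take distinct points $p\in4^{-k}\Lambda$ and $q\in4^{-k'}\Lambda$ with $k\le k'$. We claim that $|p-q|_\infty\ge4^{-k}$. This is clear if $k=k'$. If $k<k'$, then

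$$\delta|p-q|_\infty\ge\|p\|_\delta-\|q\|_\delta\ge\tfrac\gamma4\,4^{-k}\ge\delta\,4^{-k}.$$

If $x_p=x_q$, Lemma A.2 therefore gives $4^{-k}\le C_1\rho+2C_1\gamma4^{-k}$, that is, $4^{-k}\le2C_1\rho$.

It follows that $p\mapsto x_p$ is injective on the union of the sets $4^{-k}\Lambda$ with $4^{-k}>2C_1\rho$. Let $L$ be the number of such $k\ge0$. Then $L|\Lambda|\le|\mathcal S|n$, so $L\le Cn\delta^D$. By the definition of $L$,

$$2C_1\rho\ge4^{-L}\ge\exp(-Cn\delta^D).\qquad\square$$

*Proof of the upper bound.* We use Theorem 5.2, which is proved independently below. Let $C_2$ be its constant and put $\varepsilon=\exp(-n\delta^D/C_2)$. If $\varepsilon\le1/2$, apply that theorem with $F=0$ and $B=1$. The resulting extension has at most $n$ memory states. For $j\in T$, its impact samples vanish on $\mathcal X_0$ and equal those of $\pi$ elsewhere, so $\Phi_H(n,\delta)\le C\varepsilon$. If $\varepsilon>1/2$, the policy $\pi$ itself gives the same bound after enlarging $C$. □

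### A.4 Proof of Theorem 5.2 (Prescribed State-Action Functions)

*Proof.* A memory state will be a pair $(m,\omega)$. The *ledger* $m\in\mathbb R^r$ records scaled promises of future reward. The *label* $\omega\in\{-1,1\}^N$ is drawn uniformly and independently at every step.

**Step 1: The policy.** Given $m$, fix an index $l=l(m)$ maximizing $\delta^{\kappa_l}|m_l|$. Let $\varsigma$ be the sign of $m_l$, with $\varsigma=1$ if $m_l=0$. Fix an agent $i_l\in K_l$ and set

$$\tilde\omega_i=\omega_i\ \text{ for }i\in K_l\setminus\{i_l\},\qquad\tilde\omega_{i_l}=\varsigma\prod_{i\in K_l\setminus\{i_l\}}\omega_i.$$

In the environment state $s_l$, each agent $i\in K_l$ plays $b^i$ with probability

$$\pi^i(s_l,b^i)\big(1+\delta\,\tilde\omega_if^i_{s_l,a_l}(b^i)\big).$$

In all other cases, agents follow $\pi$. The functions $f^i_{s_l,a_l}$ have mean zero and absolute value at most one, so this policy meets the constraint of Definition 4.1.

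Let $\mu(s,m,\cdot)$ be the joint action distribution averaged over the label. The product of the $\tilde\omega_i$ over a nonempty proper subset of $K_l$ has mean zero, while the product over $K_l$ equals $\varsigma$. Hence

$$\zeta(s,m):=\sum_a\mu(s,m,a)G(s,a)=\mathbb I[s=s_l]\,\varsigma\,\delta^{\kappa_l}e_l,\qquad m\cdot\zeta(s,m)=\mathbb I[s=s_l]\,\|m\|_\delta.\tag{5}$$

Call $m$ *inner* if $\|m\|_\delta\le1/2$, and *outer* otherwise. Define the desired ledger increment by

$$y(s,m,a)=\begin{cases}F(s,a)-\sum_b\mu(s,m,b)F(s,b)-G(s,a),&m\text{ inner},\\[2pt]-\zeta(s,m),&m\text{ outer}.\end{cases}$$

In both cases,

$$\sum_a\mu(s,m,a)\,y(s,m,a)=-\zeta(s,m).\tag{6}$$

Moreover, $|y|_1\le B'$ for some $B'=CB\ge1$ that does not depend on $F$.

**Step 2: The ledger values.** Let $L$ be the least integer with $\varepsilon_0:=2^{-L}\le\varepsilon/2$. Set

$$c_1=2^{-(N+1)t_0}p_0,\qquad\theta=\frac{c_1}{17rB'},\qquad\eta=\frac{\theta\varepsilon_0}{4B'}.$$

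Let $\Omega$ be the box $\{p:\|p\|_\delta\le1\}$. Divide its $l$-th side $[-\delta^{-\kappa_l},\delta^{-\kappa_l}]$ into $\lceil2\delta^{-\kappa_l}/\theta\rceil$ equal intervals, and let $\mathcal L_0$ be the resulting product grid, including its boundary. The ledger takes values in

$$\mathcal L=\bigcup_{k=0}^L2^{-k}\mathcal L_0.$$

This set is symmetric about zero. The number of memory states is

$$2^N|\mathcal L|\le2^N(L+1)\prod_l\big(2\delta^{-\kappa_l}/\theta+2\big)\le CB^r\delta^{-D}\log(1/\varepsilon).$$

For $p\in\Omega$, take the largest $k\le L$ with $\|p\|_\delta\le2^{-k}$. Round each coordinate of $p$ at random and without bias to an adjacent value of the grid $2^{-k}\mathcal L_0$. This gives a random point $[p]\in\mathcal L$ with

$$\mathbb E\,[p]=p,\qquad\big|[p]-p\big|_\infty\le\theta2^{-k}\le\theta\big(2\|p\|_\delta+\varepsilon_0\big).\tag{7}$$

**Step 3: The update.** Put $w=w(m)=\theta(\|m\|_\delta+\varepsilon_0)$, so that $\theta\varepsilon_0\le w\le1$. Choose $\alpha\in(0,1/8]$ with $2\alpha\operatorname{diam}(\Omega)^2\le\eta B'\theta\varepsilon_0$, where the diameter is Euclidean. Given $(s,m,a)$, write $y=y(s,m,a)$ and draw $m'$, independently of $s'$, from the following mutually exclusive alternatives.

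1. For each $l$ with $y_l\ne0$, with probability $\eta|y_l|/w$, set $m'=[m+w\operatorname{sign}(y_l)e_l]$.
2. If $m$ is inner, then with probability $\alpha$ draw $m'$ uniformly from $\mathcal L$, and with a further probability $\alpha$ set $m'=[2m]$.
3. Otherwise, set $m'=m$.

Each of the first two alternatives has total probability at most $1/4$. The ledger therefore stays fixed with probability at least $1/2$.

All points being rounded lie in $\Omega$. For inner $m$, this follows from $\|m\|_\delta+\delta w\le1$ and $\|2m\|_\delta\le1$. For outer $m$, the only possible move shifts coordinate $l=l(m)$ toward zero by $w\le1$, while $|m_l|>\delta^{-\kappa_l}/2\ge1$.

The update depends on $F$ only through the positive and negative parts of the $y_l$, so it is continuous in $F$. Neither the memory set nor the policy depends on $F$.

By Equation 7, a move of the first kind satisfies

$$|m'-m|_\infty\le w+\theta(2\|m\|_\delta+2\delta w+\varepsilon_0)\le4w.$$

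The two moves of the second kind have mean increments $-m$ and $m$, which cancel. They contribute at most $\eta B'w$ to the second moment. Hence

$$\mathbb E[m'-m\mid s,m,a]=\eta y,\qquad\mathbb E\big[|m'-m|_2^2\mid s,m,a\big]\le17r\eta B'w(m).\tag{8}$$

**Step 4: Outer values are rare.** After averaging over labels, the pairs $(s,m)$ form a Markov chain with action distribution $\mu$. Its transition probability from $(s,m)$ to $(s',m)$ is at least $2^{-N-1}P_\pi(s'|s)$. Let $\nu$ be any stationary distribution of this chain. Considering $t_0$ steps during which the ledger stays fixed gives

$$\nu(s^*,m)\ge c_1\sum_s\nu(s,m)\quad\text{for all }s^*\text{ and }m.\tag{9}$$

Under stationarity, $\mathbb E|m'|_2^2=\mathbb E|m|_2^2$. Expanding the square and using Equations 6 and 8, we get

$$2\eta\,\mathbb E_\nu[m\cdot\zeta(s,m)]=\mathbb E_\nu|m'-m|_2^2\le17r\eta B'\theta\big(\mathbb E_\nu\|m\|_\delta+\varepsilon_0\big)=\eta c_1\big(\mathbb E_\nu\|m\|_\delta+\varepsilon_0\big).$$

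By Equations 5 and 9, the left side is at least $2\eta c_1\mathbb E_\nu\|m\|_\delta$. Thus $\mathbb E_\nu\|m\|_\delta\le\varepsilon_0$. By Markov's inequality, the outer values have probability at most $2\varepsilon_0\le\varepsilon$.

Every closed communicating class carries a stationary distribution, so it contains a pair with an inner ledger. From that pair, every ledger value can be reached in one step. Every environment state can then be reached with the ledger fixed. Hence the chain is irreducible. It is aperiodic because each pair can return to itself in any number $t\ge t_0$ of steps. All actions have positive probability under every label, so the chain including the labels is ergodic as well. We have thus defined an extension, and we let $\mathcal X_0$ be its set of states with an inner ledger.

**Step 5: The state-action function.** For $x=(s,m,\omega)$, define

$$Q(x,a)=Q_\pi(s,a)+m/\eta+y(s,m,a),\qquad h(x)=\sum_a\sigma(x,a)Q(x,a).$$

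By Equations 5 and 6, the average of $h(s,m,\omega)$ over $\omega$ is $h_\pi(s)+m/\eta$. The next label is uniform and independent of everything else. Equations 1 and 8 therefore give

$$R(s,a)-J(\pi)+\mathbb E[h(x')\mid x,a]=Q_\pi(s,a)+\mathbb E[m'\mid s,m,a]/\eta=Q(x,a).$$

Thus $(J(\pi),h,Q)$ solves Equation 1 in the extended MDP. This proves (a) and shows that $Q_\sigma-Q$ is constant. Substituting the two cases in the definition of $y$ proves (b) and (c). □

### A.5 Proof of Theorem 5.3 (Attainable Matrices)

*Proof.* By Proposition 4.4(a), each singleton $H=\{(i,j)\}$ is nondegenerate. The lower bound of Theorem 5.1 shows that, for $\delta\le\delta_0$, every entry of every attainable matrix is positive.

Conversely, let $M^*$ have entries in $[\tau,B]$. Let $\mathcal K$ be the box of matrices whose entries differ from those of $M^*$ by at most $\tau$. All matrices in $\mathcal K$ have entries in $[0,2B]$. Fix an action $a^i_*$ for each agent, and for $M\in\mathcal K$ define

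$$F^j_M(s,a)=\sum_iM_{ij}\,\mathbb I[a^i=a^i_*].$$

The range of $F^j_M$ over the actions of agent $i$ is exactly $M_{ij}$. Since $E=\mathbb R^N$, Theorem 5.2 applies to $F_M$ with $T=\mathcal N$ and the bound $2NB$. The resulting extension $\sigma_M$ preserves all average rewards. Its impact samples equal $M_{ij}$ on $\mathcal X_0$ and $U^{i\to j}_\pi$ elsewhere. Hence, for a constant $C_3\ge2$,

$$|TI^{i\to j}(\sigma_M)-M_{ij}|\le C_3B\varepsilon.$$

Choose $\varepsilon=\tau/(C_3B)\le1/2$. The stationary distribution of an irreducible chain is continuous in its transition matrix, so $M\mapsto TI(\sigma_M)$ is continuous. It follows that

$$M\mapsto M^*+M-TI(\sigma_M)$$

is a continuous map from $\mathcal K$ to itself. By Brouwer's theorem it has a fixed point $M$, and then $TI(\sigma_M)=M^*$. The bound on $n$ follows from Theorem 5.2. □

### A.6 Proof of Theorem 5.4 (Stability in Policy Changes)

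**Lemma A.3.** Let $(X_t)$ be a stationary Markov chain on a finite set $\mathcal X$ with transition matrix $\mathsf P$. If real functions $u$ and $f$ satisfy $u-\mathsf Pu=f$, then

$$\mathbb E|u(X_1)-u(X_0)|\le|\mathcal X|\,\mathbb E|f(X_0)|.$$

*Proof.* Let $d$ be the law of $X_0$. Fix $x\in\mathcal X$ and put $\phi=|u-u(x)|$. Jensen's inequality gives $\mathsf P\phi\ge|\mathsf Pu-u(x)|\ge\phi-|f|$. By stationarity and $\phi(x)=0$,

$$0=\sum_{x'}d(x')(\mathsf P\phi-\phi)(x')\ge d(x)\,\mathsf P\phi(x)-\mathbb E|f(X_0)|.$$

Since $\mathsf P\phi(x)=\mathbb E\big[|u(X_1)-u(X_0)|\bigm|X_0=x\big]$, summing over $x$ proves the lemma. □

*Proof of Theorem 5.4.* Take $T=\{j\}$, so that $r=1$ and $\kappa_1=\kappa$. By Lemma A.1,

$$|U^{i\to j}_\sigma(x,a)-U^{i\to j}_\pi(s,a)|\le C\max_b|\xi(x,b)|\le C\sum_b\sigma(x,b)|\xi(x,b)|.$$

By Jensen's inequality and Lemma A.3 with $f=z-\bar z$, the stationary mean of the right side is at most $Cn\delta^\kappa$.

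It remains to compare the stationary laws of $(s,a)$. Write this law under $\sigma$ as $\bar d(s)\bar\sigma(s,a)$. Each $\bar\sigma(s,\cdot)$ is a mixture of the distributions $\sigma((s,m),\cdot)$, so its $\ell^1$ distance from $\pi(s,\cdot)$ is at most $N\delta$. Stationarity gives $\bar d=\bar dP_{\bar\sigma}$, and therefore

$$(\bar d-d_\pi)(I-P_\pi)=\bar d\,(P_{\bar\sigma}-P_\pi).$$

The right side has $\ell^1$ norm at most $N\delta$. Since $I-P_\pi$ is injective on row vectors with sum zero, $\|\bar d-d_\pi\|_1\le C\delta$. The means of $U^{i\to j}_\pi$ under the two laws thus differ by at most $C\delta$, which proves the first claim.

For the converse, apply Theorem 5.2 with $T=\{j\}$, $\varepsilon=1/2$ and $F^j(s,a)=B\,\mathbb I[a^i=a^i_*]$ for a fixed action $a^i_*$. This gives $TI^{i\to j}(\sigma)\ge B/2$ with at most $CB\delta^{-\kappa}$ memory states. Taking $B=n\delta^\kappa/C\ge1$ completes the proof. □
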